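# Worst-Case Ranks for the Stochastic Steady-State Diffusion Problem with Prescribed Karhunen–Loève Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank solvers for the stochastic diffusion equation are expected to work when the coefficient has small variance and rapidly decaying Karhunen–Loève (KL) eigenvalues. We determine how much these properties guarantee in the mean-square energy norm. The problem is posed on a square with constant source. The coefficient has mean one, deviates from it by at most $\theta<1$, and is affine in independent, identically distributed, bounded symmetric variables. The eigenvalues are prescribed, and the worst case is taken over the eigenfunctions.

We prove that the best rank-$n$ error is guaranteed to decay algebraically if and only if the eigenvalues decay at least geometrically. For the eigenvalues of the squared exponential covariance and variables $\pm1$, the worst-case error is $\tau^{(1+o(1))\log n/\log\log n}$, where $\tau$ is the conjugate gradient convergence factor. For uniform variables, upper and lower bounds of this form hold, with bases that agree to first order as $\theta\to0$. For the eigenvalues of the exponential covariance, the worst-case error is $\exp(-\Theta(\sqrt{\log n}))$. The lower bounds hold for arbitrarily small variance and use discontinuous, multiscale eigenfunctions.

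## 1. Introduction

Stochastic Galerkin discretization of a diffusion equation with a random coefficient leads to a large linear system whose unknown can be arranged as a matrix. If this matrix is close to one of low rank, the iterates of a solver can be kept in factored form. This is done for Krylov methods in [5, 11] and for multigrid by Elman and Su [9]. Their method rests on the observation that the solution is compressible when the variance is moderate. In their experiments the singular values decay exponentially, and the computed rank grows with the variance and with the number of significant KL eigenvalues. No such solver can be more accurate than the best approximation of the same rank, so it is natural to ask what rank the variance and the eigenvalues guarantee.

The known bounds use other information. For a fixed number $m$ of variables, the rank-$n$ error is $O(\exp(-Cn^{1/m}))$, with improvements in special geometries [1]. For infinitely many variables, algebraic rates follow from pointwise decay of the terms of the expansion [3, 8]. The closest lower bound known to us is that of Bachmayr, Cohen and Dahmen [2], who exhibit problems for which rank-$n$ approximation is asymptotically no better than $n$-term Legendre approximation. For abstract nonlinear maps, the covariance spectrum of the output can decay much more slowly than that of the input [12]. None of these results determines the rate for a given KL spectrum and a fixed smooth source.

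In this study we fix the domain, source and mean used in [9], and consider the affine coefficients (2.2). For every admissible eigenvalue sequence $(\lambda_l)$ we construct a coefficient with exactly these eigenvalues whose solution is hard to approximate. We also prove upper bounds that hold for all choices of eigenfunctions. If $\log(1/\lambda_l)=l^{a+o(1)}$ with $0<a<1$, the worst-case energy error lies between

$$
\beta_-^{(1+o(1))k_n}\quad\text{and}\quad\beta_+^{(1+o(1))k_n},\qquad k_n=\frac{a}{1-a}\,\frac{\log n}{\log\log n}.
$$

For variables $\pm1$, both bases can be taken equal to $\tau$. For any fixed law, both are $(1+O(\sqrt\theta))\sigma/2$, where $\sigma$ is the largest standard deviation allowed by (2.2). Thus the eigenvalues can decay faster than every power while the error decays more slowly than every power. We also treat algebraic and geometric eigenvalue decay.

The construction is a hierarchical packing of discs. Milton [14] used such packings to realize Bruggeman's effective medium formula [7]. We need more than the effective conductivity, namely the inner product of the solutions for two different parameter values. It is given by a geometric series, analogous to the ladder sum of the coherent potential approximation [16], and we derive it in full.

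The paper is organized as follows. Section 2 describes the model problem. Section 3 contains the upper bounds, the construction and the resulting rates. Section 4 applies them to the eigenvalues of the two covariance functions used in [9], and the last section gives conclusions.

## 2. Model problem

Let $D=(-1,1)^2$ and $\Gamma=[-1,1]^{\mathbb N}$. For $\xi\in\Gamma$, let $u(\cdot,\xi)\in H_0^1(D)$ be the weak solution of

$$
-\nabla\cdot\big(c(x,\xi)\nabla u(x,\xi)\big)=1\quad\text{in }D. \tag{2.1}
$$

The variables $\xi_l$ are independent and have a fixed symmetric law on $[-1,1]$ with variance $\varsigma^2>0$. The coefficient is

$$
c(x,\xi)=1+\sum_{l\ge1}a_l(x)\xi_l,\qquad \sum_{l\ge1}|a_l(x)|\le\theta<1, \tag{2.2}
$$

where the $a_l$ are mutually orthogonal in $L^2(D)$. This is a KL expansion with eigenvalues $\lambda_l=\varsigma^2\|a_l\|_{L^2(D)}^2$ and eigenfunctions proportional to $a_l$. The pointwise standard deviation is at most $\sigma=\varsigma\theta$, so $\sum_l\lambda_l\le4\sigma^2$.

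We call a positive nonincreasing sequence $\lambda$ *admissible* if $\sum_l\lambda_l\le4\sigma^2$. We write $\mathcal C(\lambda)$ for the set of coefficients (2.2) with these eigenvalues. The conjugate gradient factor for the contrast $\kappa=(1+\theta)/(1-\theta)$ is

$$
\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\frac{\theta}{1+\sqrt{1-\theta^2}}.
$$

If $c$ and $\tilde c$ take values in $[1-\theta,1+\theta]$, subtracting the weak formulations gives

$$
\|\nabla(u-\tilde u)\|_{L^2(D)}\le(1-\theta)^{-1}\|(c-\tilde c)\nabla u\|_{L^2(D)}. \tag{2.3}
$$

### 2.1. Best rank-$n$ error

We use the norm $\|v\|^2=\mathbb E\int_D|\nabla v|^2\,dx$, which equals the energy norm up to factors $\sqrt{1\pm\theta}$. A function has rank at most $n$ if it is a sum of $n$ products $v_i(x)\phi_i(\xi)$ with $v_i\in H_0^1(D)$ and $\phi_i\in L^2(\Gamma)$. Define

$$
e_n(u)=\inf_{\operatorname{rank}v\le n}\|u-v\|,\qquad \mathcal E_n(\lambda)=\sup_{c\in\mathcal C(\lambda)}e_n(u).
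$$

The same definition of $e_n$ applies to functions of $\xi$ with values in any separable Hilbert space.

### 2.2. Stochastic finite element method

The discretization in [9] keeps $m$ terms of the expansion. It uses bilinear elements of size $h$ and polynomials of total degree at most $p$ in $\xi$. The Galerkin solution $u_{hp}$ is represented by an $N_x\times N_\xi$ matrix. A multigrid iterate is stored as $VW^T$, and its error is estimated in the energy norm.

If $V$ and $W$ have $n$ columns, the iterate represents a function of rank at most $n$. Its distance from $u$ is therefore at least $e_n(u)$, and its distance from $u_{hp}$ is at least $e_n(u)-\|u-u_{hp}\|$.

The omitted variables have mean zero, so $u_{hp}$ is also a Galerkin approximation for the full expansion. Hence $\|u-u_{hp}\|\to0$ as $m,p\to\infty$ and $h\to0$. A lower bound for $e_n(u)$ thus limits every rank estimate that is uniform in the discretization, whatever smoother, cycle or truncation rule is used.

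## 3. Low-rank approximation

Unless stated otherwise, constants $C$ may depend on $\theta$, the law, the sequence $\lambda$ and fixed auxiliary exponents. They do not depend on the eigenfunctions or on $m,k,n$.

### 3.1. Upper bounds

Let $\Pi$ be the orthogonal projector of $L^2(D)^2$ onto $\nabla H_0^1(D)$. Reflection across the sides of the square expresses $\Pi$ through periodic Riesz transforms. It therefore has a finite norm $C_q\ge1$ on $L^q(D)^2$ for $2<q<\infty$ [15, Chapter VII]. By interpolation, $C_q\to1$ as $q\downarrow2$, as in Meyers' argument [13]. Fix $q>2$ with $C_q\theta<1$, and put $\alpha=1-2/q$.

Let $g=c-1$, $g_m=\sum_{l\le m}a_l\xi_l$ and $t_m^2=\sum_{l>m}\lambda_l$. Let $u_m$ solve (2.1) with coefficient $1+g_m$. Then $\nabla u_0=\Pi(-x_1,0)^T\in L^q(D)^2$, and

$$
\nabla u=(I+\Pi g)^{-1}\nabla u_0=\sum_{k\ge0}(-1)^kW_k(g),\qquad W_k(g)=(\Pi g)^k\nabla u_0.
$$

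The first lemma is a termwise version of the perturbation estimate in [6].

**Lemma 3.1.** *For $k,m\ge1$,*

$$
\|W_k(g)-W_k(g_m)\|_{L^2(D\times\Gamma)}\le Ck(C_q\theta)^k\,t_m^\alpha. \tag{3.1}
$$

*In particular, $\|u-u_m\|\le Ct_m^\alpha$.*

*Proof.* We have

$$
W_k(g)-W_k(g_m)=\sum_{i=0}^{k-1}(\Pi g_m)^{k-1-i}\,\Pi(g-g_m)W_i(g),
$$

and $\|W_i(g)\|_{L^q(D\times\Gamma)}\le C(C_q\theta)^i$. Let $1/r=1/2-1/q$. Since $|g-g_m|\le1$ and $\|g-g_m\|_{L^2}=t_m$, we have $\|g-g_m\|_{L^r}\le t_m^{2/r}=t_m^\alpha$. Hölder's inequality gives (3.1), and summation over $k$ gives the last assertion. ∎

**Lemma 3.2.** *There is a number $\beta_+\in(0,\tau]$, depending only on $\theta$ and the law, such that*

$$
e_n(u)\le C\big(\beta_+^k+t_m^\alpha\big)\qquad\text{if }1\le k\le m\text{ and }n\ge(8em/k)^k. \tag{3.2}
$$

*For a fixed law, $\beta_+=(1+O(\sqrt\theta))\sigma/2$ as $\theta\to0$.*

*Proof.* By Lemma 3.1 it suffices to approximate $u_m$. On the range of $\Pi$, the operator $\Pi g_m$ is self-adjoint with norm at most $\theta$. Substitute it for $y$ in the Chebyshev series

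$$
\frac1{1+y}=\frac1{\sqrt{1-\theta^2}}\Big(1+2\sum_{j\ge1}(-\tau)^jT_j(y/\theta)\Big),\qquad |y|\le\theta.
$$

Truncation gives polynomials $v_p$ of total degree at most $p$ in $\xi_1,\dots,\xi_m$ with

$$
\|u_m-v_p\|\le\frac{2\tau^{p+1}}{(1-\tau)\sqrt{1-\theta^2}}\,\|u_0\|. \tag{3.3}
$$

Let $\mathcal V$ be the span of the monomials of degree at most $2k$ that involve at most $k$ of the $m$ variables. Its dimension is at most $\binom mk\binom{3k}k\le(8em/k)^k$. Since $v_k\in H_0^1(D)\otimes\mathcal V$, (3.2) holds with base $\tau$.

We now improve the base for small $\theta$. Constants in the $O$-terms depend only on the law. Put $\rho=1-2\sqrt\theta$, $\varphi(\mu)=(1+\mu)/(1-\mu)$, and

$$
\omega(t)=(\omega_1,\omega_2)=\frac{\big(2\theta t/\rho,\,-\theta^{3/2}t^2\big)}{4-\theta^2t^2},
\qquad\text{so that}\qquad
1\pm\theta t=\varphi\big(\pm\rho\,\omega_1+\sqrt\theta\,\omega_2\big).
$$

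The coefficient $1+g_m$ is a convex combination of the numbers $1\pm\theta\xi_l$, with weights $\max(\pm a_l,0)/\theta$, and of the number $1$. Replace each $\omega(\xi_l)$ by an arbitrary point of the closed unit bidisc in $\mathbb C^2$. The arguments of $\varphi$ then have modulus at most $1-\sqrt\theta$, so the coefficient has real part at least $\sqrt\theta/2$. By the Lax–Milgram lemma,

$$
u_m(\xi)=\mathcal U\big(\omega(\xi_1),\dots,\omega(\xi_m)\big),
$$

where $\mathcal U$ is holomorphic near the closed unit polydisc and is bounded on it independently of $m$.

Let $\varpi$ be the probability measure on the two-dimensional torus whose density is the expectation of the product Poisson kernel at $\omega(\xi_1)$. This density is at least $1-O(\theta)$. Let $\mathcal H$ be the closure of the holomorphic polynomials in $L^2(\varpi)$. The map $\mathcal M\psi=\psi(\omega(\xi_1))$ on $\mathcal H$ preserves constants, and by the Poisson formula it preserves means. If $\psi=\sum\psi_{ij}\zeta_1^i\zeta_2^j$ has mean zero, the Cauchy–Schwarz inequality and Parseval's identity give

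$$
\begin{aligned}
\mathbb E|\mathcal M\psi|^2\le\mathbb E|\mathcal M\psi-\psi_{00}|^2
&\le\sum|\psi_{ij}|^2\;\mathbb E\Big[\frac1{(1-\omega_1^2)(1-\omega_2^2)}-1\Big]\\
&\le\hat\beta^2\|\psi\|_{L^2(\varpi)}^2,
\end{aligned}
$$

with $\hat\beta=(1+O(\sqrt\theta))\sigma/2$.

Split each tensor factor into constants and functions of mean zero. This decomposes both $\mathcal U$ and $u_m=\mathcal M^{\otimes m}\mathcal U$ into orthogonal components indexed by the sets $S\subset\{1,\dots,m\}$. On the component $S$, the map $\mathcal M^{\otimes m}$ has norm at most $\hat\beta^{|S|}$. If $\mathcal Q$ is the orthogonal projector onto the components with $|S|\le k$, then $\|u_m-\mathcal Qu_m\|\le C\hat\beta^k$.

Finally, $\mathcal Qv_{2k}\in H_0^1(D)\otimes\mathcal V$, and $\tau^2\le\hat\beta<1$ for small $\theta$. By (3.3), $\|u_m-\mathcal Qv_{2k}\|\le C\hat\beta^k$. Take $\beta_+=\min(\tau,\hat\beta)$ for such $\theta$, and $\beta_+=\tau$ otherwise. ∎

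### 3.2. Gram kernels

The set $\Gamma$ is a compact metric space. We identify a continuous symmetric kernel $\mathcal K$ on $\Gamma\times\Gamma$ with its integral operator on $L^2(\Gamma)$, and set

$$
\operatorname{tail}_n(\mathcal K)=\mathbb E\,\mathcal K(\xi,\xi)-\sup_{\mathcal P}\operatorname{tr}(\mathcal P\mathcal K).
$$

The supremum is over orthogonal projectors of rank at most $n$. Directly from the definition,

$$
\operatorname{tail}_n(\mathcal K+\mathcal L)\ge\operatorname{tail}_n(\mathcal K)+\operatorname{tail}_n(\mathcal L),\qquad
|\operatorname{tail}_n(\mathcal K)|\le(n+1)\sup|\mathcal K|. \tag{3.4}
$$

A *Gram kernel* is one of the form $\mathcal K(\xi,\xi')=\langle v(\xi),v(\xi')\rangle$, where $v$ is a continuous function with values in a Hilbert space. Products and uniformly convergent sums of Gram kernels are Gram kernels. The best approximation of $v$ with stochastic factors in the range of $\mathcal P$ has squared norm $\operatorname{tr}(\mathcal P\mathcal K)$. Hence

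$$
\operatorname{tail}_n(\mathcal K)=e_n(v)^2\ge0. \tag{3.5}
$$

The next lemma is a form of the majorization inequality for Schur products [4].

**Lemma 3.3.** *If $\mathcal K$ and $\mathcal L$ are Gram kernels and $\mathcal L(\xi,\xi)\ge d>0$ on $\Gamma$, then their pointwise product satisfies $\operatorname{tail}_n(\mathcal K\mathcal L)\ge d\operatorname{tail}_n(\mathcal K)$.*

*Proof.* Let the kernels belong to $v$ and $w$, so that the product belongs to $v\otimes w$. Dividing an approximant by $|w(\xi)|$ preserves its rank. Thus $e_n(v\otimes w)^2\ge d\,e_n(v\otimes w/|w|)^2$, and we may assume $|w|=d=1$.

Let $M_i$ denote multiplication by the $i$th coordinate of $w$, so that $\sum M_i^2=I$. The product kernel has operator $\sum M_i\mathcal KM_i$, with the same trace as $\mathcal K$. Moreover,

$$
\operatorname{tr}\Big(\mathcal P\sum M_i\mathcal KM_i\Big)=\operatorname{tr}(B\mathcal K),\qquad B=\sum M_i\mathcal PM_i.
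$$

Since $0\le B\le I$ and $\operatorname{tr}B\le n$, this is at most the sum of the $n$ largest eigenvalues of $\mathcal K$. ∎

### 3.3. A hierarchical medium

In this subsection a coefficient is any function $D\times\Gamma\to[1-\theta,1+\theta]$ that is measurable in $x$ and continuous in $\xi$. It need not be affine. By (2.3) and dominated convergence, its solution depends continuously on $\xi$. The gradients therefore form a compact subset of $L^2(D)^2$, and their norms are at most $\|u_0\|/(1-\theta)$. A prime denotes evaluation at a second parameter $\xi'$.

Let $\gamma_1,\dots,\gamma_N:\Gamma\to[1-\theta,1+\theta]$ be continuous. Their Bruggeman conductivity $c_*(\xi)$ is defined by

$$
\sum_{i=1}^N\mu_i=0,\qquad \mu_i=\frac{\gamma_i-c_*}{\gamma_i+c_*}. \tag{3.6}
$$

The sum is strictly decreasing in $c_*>0$. Hence the positive root is unique, lies in $[1-\theta,1+\theta]$ and is continuous in $\xi$. Define

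$$
z(\xi,\xi')=\frac1N\sum_{i=1}^N\mu_i\mu_i'.
$$

Since $|\mu_i|\le\theta$, we have $|z|\le\theta^2$.

We first consider one cell. For large $L$, let $Y=(-L^3,L^3)^2$, and let $B_i$ be the closed unit disc centered at $y_i=(iL^2,0)$. Let $c_Y=\gamma_i$ on $B_i$, and $c_Y=c_*$ on $Y_0=Y\setminus\bigcup_iB_i$. The discs occupy the fraction $\delta=N\pi/(4L^6)$ of $Y$. We write $\langle\cdot\rangle_Y$ for the mean over $Y$. The symbols $O$ and $o$ refer to $L\to\infty$, with bounds that depend only on $N$ and $\theta$.

**Lemma 3.4.** *There are $2\times2$ matrix fields $P,Q$ on $Y$, depending on $\xi$, with the following properties. For each $v\in\mathbb R^2$, the field $(P-I)v$ is the gradient of a function in $H_0^1(Y)$, and $(Q-I)v$ is such a gradient rotated by a right angle. Moreover,*

$$
\big\langle|c_YP-c_*Q|^2\big\rangle_Y^{1/2}=o(\delta), \tag{3.7}
$$

$$
\langle P^TP'\rangle_Y=(1+2\delta z)I+o(\delta),\qquad
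\langle\mathbf 1_{Y_0}P^TP'\rangle_Y=(1-\delta+\delta z)I+o(\delta). \tag{3.8}
$$

*Proof.* The Lipschitz map $\Phi(y)=y\min(1,|y|^{-2})$ has Jacobian

$$
\nabla\Phi=\mathbf 1_{|y|<1}I+Z,\qquad Z(y)=\mathbf 1_{|y|>1}\frac{|y|^2I-2yy^T}{|y|^4}.
$$

The matrix $Z$ is symmetric with trace zero, and $\int_{\mathbb R^2}(\nabla\Phi)^2\,dy=2\pi I$.

Put $\Psi=\sum_i\mu_i\Phi(\cdot-y_i)$. Let $\chi$ be a cutoff that equals one for $|y|\le L^3/2$, vanishes for $|y|\ge L^3$, and has $|\nabla\chi|\le2L^{-3}$. With $R$ the rotation by a right angle, define

$$
Pv=v-\nabla(\chi\,v\cdot\Psi),\qquad Qv=v+R^T\nabla(\chi\,Rv\cdot\Psi).
$$

These fields have the required form. Since $R^TZR=-Z$, without the cutoff they would be

$$
P_0=I-\sum_i\mu_i(\mathbf 1_{B_i}I+Z_i),\qquad
Q_0=I+\sum_i\mu_i(\mathbf 1_{B_i}I-Z_i),
$$

where $Z_i=Z(\cdot-y_i)$.

By (3.6), $\Psi(y)=\sum_i\mu_i(\Phi(y-y_i)-\Phi(y))$. For $|y|\ge L^3/2$, the mean value theorem therefore gives $\Psi=O(L^{-4})$ and $\nabla\Psi=O(L^{-7})$. Thus $P-P_0$ and $Q-Q_0$ are $O(L^{-7})$ on $Y$.

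On $Y_0$ we have $c_YP_0-c_*Q_0=0$. On $B_i$ this difference is $O(L^{-4})$, because $\gamma_i(1-\mu_i)=c_*(1+\mu_i)$ and $Z_j=O(L^{-4})$ there for $j\ne i$. The left side of (3.7) is therefore $O(\delta^{1/2}L^{-4}+L^{-7})=O(L^{-7})=o(\delta)$.

The field $P-I$ has mean zero. Extended by zero, it differs from $-\nabla\Psi$ by $o(1)$ in $L^2(\mathbb R^2)$. Inner products of distinct translates of $\nabla\Phi$ tend to zero as their separation grows. Hence

$$
\int_YP^TP'=\big(|Y|+2\pi Nz\big)I+o(1).
$$

On the discs, (3.6) gives

$$
\sum_i\int_{B_i}P^TP'=\pi\sum_i(1-\mu_i)(1-\mu_i')I+o(1)=\pi N(1+z)I+o(1).
$$

Division by $|Y|=N\pi/\delta$ proves (3.8). ∎

Repeating this cell on finer and finer scales replaces the conductivity $c_*$ by a mixture of the $N$ phases. The next lemma gives the effect on the Gram kernel.

**Lemma 3.5.** *Let $c$ be a coefficient equal to $c_*(\xi)$ on an open set $F\subset D$, and put*

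$$
\mathcal K=\int_D\nabla u\cdot\nabla u'\,dx,\qquad \mathcal L=\int_F\nabla u\cdot\nabla u'\,dx.
$$

*For each $\eta>0$ there is a partition of $F$ into sets $D_1,\dots,D_N$ of equal area, independent of $\xi$, with the following property. If $\tilde c=\gamma_i$ on $D_i$ and $\tilde c=c$ outside $F$, then the Gram kernel $\tilde{\mathcal K}$ of its solution satisfies*

$$
\Big|\tilde{\mathcal K}-\mathcal K-\frac{2z}{1-z}\,\mathcal L\Big|\le\eta\quad\text{on }\Gamma\times\Gamma. \tag{3.9}
$$

*Proof.* We construct coefficients $c_j$ equal to $c_*$ on open sets $F_j$, starting from $c_0=c$ and $F_0=F$. Let $E_j$ be the gradient of the solution for $c_j$. Let $\mathcal K_j$ and $\mathcal L_j$ be the integrals of $E_j\cdot E_j'$ over $D$ and $F_j$.

Take the squares of a dyadic grid whose closures lie in $F_j$. Let $\bar E$ be the mean of $E_j$ on each such square, and zero elsewhere. As the grid is refined, these averaging operators are contractions that converge strongly to multiplication by $\mathbf 1_{F_j}$. The convergence is uniform on compact sets, so we can fix a grid with

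$$
\|\mathbf 1_{F_j}E_j-\bar E\|_{L^2(D)}\le\delta^2\quad\text{for all }\xi. \tag{3.10}
$$

Transfer $c_Y,P,Q$ to each square by translation and scaling. Let $c_{j+1}=c_Y$ on the squares and $c_{j+1}=c_j$ elsewhere. Let $F_{j+1}$ be $F_j$ with the new discs removed.

Consider the fields

$$
\hat E=E_j+(P-I)\bar E,\qquad \hat J=c_jE_j+c_*(Q-I)\bar E.
$$

By Lemma 3.4, $\hat E\in\nabla H_0^1(D)$ and $-\nabla\cdot\hat J=1$. Also,

$$
c_{j+1}\hat E-\hat J=(c_{j+1}-c_j)(E_j-\bar E)+(c_YP-c_*Q)\bar E.
$$

This has $L^2$-norm $o(\delta)$ by (3.7) and (3.10). The bound is uniform in $j$, because $\|\bar E\|_{L^2}\le\|u_0\|/(1-\theta)$.

The field $c_{j+1}E_{j+1}-\hat J$ is divergence-free. Testing it with $E_{j+1}-\hat E$ gives $\|E_{j+1}-\hat E\|_{L^2}=o(\delta)$. Consequently,

$$
E_{j+1}=\mathbf 1_{D\setminus F_j}E_j+P\bar E+o(\delta)\quad\text{in }L^2(D)^2.
$$

Since $\bar E$ is constant on each square, (3.8) and (3.10) yield

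$$
\mathcal K_{j+1}=\mathcal K_j+2\delta z\,\mathcal L_j+o(\delta),\qquad
\mathcal L_{j+1}=\big(1-\delta(1-z)\big)\mathcal L_j+o(\delta),
$$

uniformly in $j,\xi,\xi'$. Thus $\mathcal K_j+\frac{2z}{1-z}\mathcal L_j$ changes by $o(\delta)$ in each step.

Fix $T>0$ and stop at $J=\lceil T/\delta\rceil$. As $L\to\infty$,

$$
\mathcal K_J+\frac{2z}{1-z}\mathcal L_J=\mathcal K+\frac{2z}{1-z}\mathcal L+o(1),\qquad
|\mathcal L_J|\le Ce^{-(1-\theta^2)T}+o(1).
$$

All phases have received the same area. Divide $F_J$ into $N$ parts of equal area and assign one to each phase. By (2.3), this changes the gradient of the solution by at most $C\mathcal L_J(\xi,\xi)^{1/2}$ in $L^2$. Choosing first $T$ and then $L$ large proves (3.9). ∎

### 3.4. Lower bounds

We apply Lemma 3.5 to the $2m$ phases $1\pm\theta\xi_l$, where $l$ runs through a block of $m$ indices. Set

$$
\beta_-=\tau\quad\text{if }\xi_l=\pm1\text{ almost surely},\qquad
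\beta_-=(1-\tau^4)\,\sigma/2\quad\text{otherwise}.
$$

**Lemma 3.6.** *For these phases, let $\mathcal L$ be a Gram kernel with $\mathcal L(\xi,\xi)\ge d>0$. If $1\le k<m$ and $n\le\frac12\binom mk$, then*

$$
\operatorname{tail}_n\Big(\frac{2z}{1-z}\,\mathcal L\Big)\ge d\,(1-k/m)^k\beta_-^{2k}.
$$

*Proof.* Write the numbers in (3.6) as $\mu_l^\pm=\varepsilon_l\pm\nu_l$. Then

$$
\varepsilon_l=\frac{1-\theta^2\xi_l^2-c_*^2}{(1+c_*)^2-\theta^2\xi_l^2},\qquad
\nu_l=\frac{2c_*\theta\xi_l}{(1+c_*)^2-\theta^2\xi_l^2},\qquad
z=\frac1m\sum_l(\nu_l\nu_l'+\varepsilon_l\varepsilon_l').
$$

The equation $\sum_l\varepsilon_l=0$ shows that $c_*$ is even in every variable and that $\sqrt{1-\theta^2}\le c_*\le1$. Thus $0\le(1-c_*)/(1+c_*)\le\tau^2$, and

$$
|\nu_l|\ge\frac{2c_*}{(1+c_*)^2}\,\theta|\xi_l|\ge\tfrac12(1-\tau^4)\,\theta|\xi_l|.
$$

If all the variables equal $\pm1$, then $c_*=\sqrt{1-\theta^2}$ and $\nu_l=\tau\xi_l$.

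For a set $S$ of $k$ indices in the block, let $\nu_S=\prod_{l\in S}\nu_l$. In both cases, independence gives $\mathbb E\nu_S^2\ge\beta_-^{2k}$. The function $\nu_S$ is odd in the variables of $S$ and even in the others. Since the law is symmetric, the $\nu_S$ are mutually orthogonal.

By the multinomial theorem,

$$
\frac{2z}{1-z}=2\sum_{j\ge1}z^j=\frac{2\,k!}{m^k}\sum_{|S|=k}\nu_S\nu_S'+\text{a Gram kernel}.
$$

By (3.4) and (3.5), the tail of this kernel is at least

$$
\frac{2\,k!}{m^k}\Big(\binom mk-n\Big)\beta_-^{2k}\ge(1-k/m)^k\beta_-^{2k}.
$$

Lemma 3.3 completes the proof. ∎

Next we need sets on which the local energy is bounded below, whatever the coefficient is elsewhere. Let $F=\{r_1<|x|<r_2\}$ with $\frac12\le r_1<r_2\le1$. Test (2.1) with $v=\min\{r_2-r_1,(r_2-|x|)_+\}$. Since $|\nabla v|=\mathbf 1_F$ and $c\le2$,

$$
\frac{|F|}8\le\frac\pi4(r_2-r_1)\le\int_Dv\,dx\le2|F|^{1/2}\|\nabla u\|_{L^2(F)}.
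$$

Therefore

$$
\int_F|\nabla u|^2\,dx\ge|F|/256\quad\text{for every }\xi. \tag{3.11}
$$

Now let $\lambda$ be admissible. For $j\ge0$, put $m_j=2^j$, and let the $j$th block consist of the indices $m_j\le l<2m_j$. Choose disjoint concentric annuli $F^{(j)}$ in $\{\frac12<|x|<1\}$ with

$$
|F^{(j)}|=\frac{m_j\lambda_{2m_j}}{2\sigma^2}.
$$

They fit because their total area is at most $\sum_l\lambda_l/(2\sigma^2)\le2<3\pi/4$. Outside the annuli, choose disjoint measurable sets $G_l\subset D$ with

$$
|G_l|=\frac{\lambda_l}{\sigma^2}-\frac{|F^{(j)}|}{m_j}\quad\text{for }l\text{ in block }j.
$$

These areas are positive. The sets fit because the total area used, including the annuli, is $\sum_l\lambda_l/\sigma^2\le|D|$.

Start with the coefficient $c^{(0)}$ that equals $1+\theta\xi_l$ on $G_l$, the Bruggeman conductivity of block $j$ on $F^{(j)}$, and one elsewhere. Obtain $c^{(j+1)}$ from $c^{(j)}$ by applying Lemma 3.5 on $F^{(j)}$, with the tolerance

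$$
\eta_j=2^{-j-1}\min_{i\le j}2^{-m_i}b_i,\qquad
b_i=\frac{|F^{(i)}|}{512}\Big(\frac{\beta_-^2}{m_i}\Big)^{m_i}.
$$

This partitions $F^{(j)}$ into $2m_j$ sets $D_l^\pm$ of equal area, which carry the phases $1\pm\theta\xi_l$. The pointwise limit $c^\star$ of the coefficients has the form (2.2), with

$$
a_l=\theta\big(\mathbf 1_{G_l}+\mathbf 1_{D_l^+}-\mathbf 1_{D_l^-}\big).
$$

These functions are nonzero on disjoint sets of area $\lambda_l/\sigma^2$, so $c^\star\in\mathcal C(\lambda)$. Let $u^\star$ be its solution. By (2.3) and dominated convergence, the solutions $u^{(J)}$ for $c^{(J)}$ satisfy $\|u^{(J)}-u^\star\|\to0$.

Fix $m=m_j$, $1\le k<m$ and $n\le\frac12\binom mk$. For $J>j$, sum (3.9) over the steps $j,\dots,J-1$. This writes the Gram kernel of $u^{(J)}$ as the sum of three terms:

- the term $\frac{2z}{1-z}\mathcal L$ from step $j$;
- a Gram kernel, consisting of the kernel of $u^{(j)}$ and the terms from the later steps;
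- an error of modulus at most $\sum_{i\ge j}\eta_i\le2^{-m}b_j$.

Since $n+1\le2^m$, Lemma 3.6 together with (3.4), (3.5) and (3.11) gives

$$
e_n(u^{(J)})^2\ge\frac{|F^{(j)}|}{256}(1-k/m)^k\beta_-^{2k}-b_j
\ge\frac{|F^{(j)}|}{512}(1-k/m)^k\beta_-^{2k}.
$$

Letting $J\to\infty$, we arrive at the following result.

**Theorem 3.7.** *For every admissible $\lambda$ there is a coefficient $c^\star\in\mathcal C(\lambda)$ whose solution satisfies*

$$
e_n(u^\star)\ge\frac{\sqrt{m\lambda_{2m}}}{32\,\sigma}\,(1-k/m)^{k/2}\,\beta_-^k \tag{3.12}
$$

*whenever $m$ is a power of two, $1\le k<m$ and $n\le\frac12\binom mk$. If $\sum_l\lambda_l=4\sigma^2$, the variance of $c^\star$ equals $\sigma^2$ almost everywhere in $D$.*

### 3.5. Convergence rates

It remains to optimize $m$ and $k$ in the upper and lower bounds.

**Theorem 3.8.** *Let $\lambda$ be admissible, and let $u^\star$ be as in Theorem 3.7. The following statements hold as $n\to\infty$.*

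*(a) If $\log(1/\lambda_l)=l^{a+o(1)}$ with $0<a<1$, then*

$$
\beta_-^{(1+o(1))k_n}\le e_n(u^\star)\le\mathcal E_n(\lambda)\le\beta_+^{(1+o(1))k_n},\qquad
k_n=\frac a{1-a}\,\frac{\log n}{\log\log n}.
$$

*In particular, $\mathcal E_n(\lambda)=\tau^{(1+o(1))k_n}$ for variables $\pm1$ and every $\theta\in(0,1)$.*

*(b) If $\lambda_l=l^{-2s-1+o(1)}$ with $s>0$, then*

$$
e_n(u^\star)\ge\exp\Big(-(2+o(1))\sqrt{s\log(1/\beta_-)\log n}\Big),
$$

*and for every $q>2$ with $C_q\theta<1$,*

$$
\mathcal E_n(\lambda)\le\exp\Big(-(2+o(1))\sqrt{(1-2/q)\,s\log\big(1/(C_q\theta)\big)\log n}\Big).
$$

*(c) There is $r>0$ with $\mathcal E_n(\lambda)=O(n^{-r})$ if and only if $\limsup_l\lambda_l^{1/l}<1$. If $\liminf_l\lambda_l^{1/l}>0$, then $e_n(u^\star)\ge n^{-O(1)}$.*

*Proof.* We use $\binom mk\ge(m/k)^k$ throughout.

(a) Fix $1<b<1/a$. Let $k$ be the least integer with $k^{(b-1)k}\ge2n$, and let $m$ be the least power of two with $m\ge k^b$. Then $n\le\frac12\binom mk$ and

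$$
k\sim\frac{\log n}{(b-1)\log\log n}. \tag{3.13}
$$

Also $k/m\to0$ and $\log(1/\lambda_{2m})=k^{ab+o(1)}=o(k)$. Thus (3.12) gives $e_n(u^\star)\ge\beta_-^{(1+o(1))k}$. Let $b\uparrow1/a$.

For the upper bound, fix $b>1/a$ and put $m=\lceil k^b\rceil$. The largest $k$ with $(8em/k)^k\le n$ again satisfies (3.13). Now $\log(1/t_m)/k\to\infty$, so (3.2) gives $\mathcal E_n(\lambda)\le C\beta_+^k$. Let $b\downarrow1/a$. The last assertion follows from $\beta_+\le\tau=\beta_-$.

(b) Take $k=\big\lceil\sqrt{s\log n/\log(1/\beta_-)}\,\big\rceil$, and let $m$ be the least power of two with $m\ge k(2n)^{1/k}$. Then $k/m\to0$, $\log m\sim(\log n)/k$ and $\sqrt{m\lambda_{2m}}=m^{-s+o(1)}$. Substitution in (3.12) gives the lower bound.

For the upper bound, put $K=\lceil\log n\rceil$, $n'=(n-1)/K$ and $m(k)=\lfloor(n')^{1/k}\rfloor$. The field $W_k(g_m)$ has rank at most $m^k$. Hence

$$
\nabla u_0+\sum_{k=1}^K(-1)^kW_k(g_{m(k)})
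$$

is the gradient of a function of rank at most $n$. For $0<s'<s$ we have $t_m\le Cm^{-s'}$, and $m(k)\ge(n')^{1/k}/2$. By (3.1), the error is at most

$$
C\theta^K+C\sum_{k=1}^Kk\,(C_q\theta)^k(n')^{-\alpha s'/k}
\le C\theta^K+CK^2\exp\Big(-2\sqrt{\alpha s'\log\big(1/(C_q\theta)\big)\log n'}\Big).
$$

The last step is the inequality of arithmetic and geometric means. Since $\log n'\sim\log n$, letting $s'\uparrow s$ proves the claim.

(c) Suppose $\limsup\lambda_l^{1/l}<1$. For a sufficiently large integer $M$ we have $t_{Mk}^\alpha\le C\tau^k$. Then (3.2) gives $\mathcal E_n(\lambda)\le C\tau^k$ for $n\ge(8eM)^k$, which is an algebraic rate.

Otherwise $\limsup\lambda_l^{1/l}=1$. By monotonicity, $\log(1/\lambda_{2m})=o(m)$ along an infinite sequence of powers of two. Fix a power of two $M\ge2$, and take $k=m/M$ and $n=M^k/2$ along this sequence. Then (3.12) gives $e_n(u^\star)\ge e^{-o(k)}(\beta_-/2)^k$, so

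$$
\liminf_{n\to\infty}\frac{\log(1/e_n(u^\star))}{\log n}\le\frac{\log(2/\beta_-)}{\log M}.
$$

Since $M$ is arbitrary, no algebraic rate holds.

For the last assertion, let $m$ be the least power of two with $2^{m/2}\ge2n$, and take $k=m/2$. Then $m=O(\log n)$ and $\log(1/\lambda_{2m})=O(m)$, so (3.12) gives $e_n(u^\star)\ge n^{-O(1)}$. ∎

*Remark 3.9.* For a fixed law and $\theta\to0$, one can let $q\to\infty$ so slowly that $\log C_q=o(\log(1/\theta))$. Both constants multiplying $\sqrt{\log n}$ in (b) are then asymptotic to $2\sqrt{s\log(1/\sigma)}$.

*Remark 3.10.* The construction also applies to an expansion with $m$ terms. Use Lemma 3.5 once, with $F=D$ and $c=c_*\le1$, so that $\mathcal L(\xi,\xi)\ge\|u_0\|^2$. If $p\ge1$, $m\ge2p^2$ and $\eta$ is small, Lemma 3.6 gives

$$
e_n(u)\ge\tfrac23\beta_-^p\|u_0\|\qquad\text{for }n\le\tfrac12\binom mp.
$$

By (3.3), polynomials of degree $p$ attain an error $O(\theta^{p+1})$ with rank at most $\binom{m+p}p$. For fixed $p$, large $m$ and sufficiently small $\theta$, at least about half of this rank is therefore needed to retain their accuracy.

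*Remark 3.11.* The normalized eigenfunctions of $c^\star$ are discontinuous and have maximum norm $\sigma/\sqrt{\lambda_l}$. Some such behavior is unavoidable. If the eigenfunctions are uniformly bounded and $\sum_l\lambda_l^{r/2}<\infty$ for some $r<1$, an algebraic rate holds by [8]. The choice of norm also matters. Our bounds concern the energy norm used in the convergence theorem of [9], not the Frobenius norm of the matrix of nodal values.

## 4. Benchmark covariances

The experiments in [9] use our domain, source and mean, with independent uniform variables and two covariance functions of variance $\sigma^2$. Both covariance operators have trace $4\sigma^2$. Their eigenvalues are therefore admissible for the uniform law with $\theta=\sqrt3\,\sigma$, provided $\sigma<1/\sqrt3$.

The coefficient $c^\star$ then has the same mean, pointwise variance, KL eigenvalues and KL variables as the untruncated benchmark expansion. Only the eigenfunctions differ. Let $n(\epsilon)$ be the least rank at which $u^\star$ can be approximated with error at most $\epsilon$.

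### 4.1. Exponential covariance

The kernel $\sigma^2\exp(-\|x-y\|_1/b)$ is a product of two one-dimensional kernels. The $i$th eigenvalue of each lies between positive multiples of $i^{-2}$ [10]. There are $X^{1+o(1)}$ pairs $(i,j)$ with $ij\le X$, so $\lambda_l=l^{-2+o(1)}$.

Theorem 3.8(b) applies with $s=1/2$. It gives $\mathcal E_n(\lambda)=\exp(-\Theta(\sqrt{\log n}))$ and

$$
\log n(\epsilon)\ge(1+o(1))\,\frac{\log^2(1/\epsilon)}{2\log(1/\beta_-)}\qquad\text{as }\epsilon\to0.
$$

### 4.2. Squared exponential covariance

The kernel $\sigma^2\exp(-\|x-y\|_2^2/b^2)$ is also a product. The $i$th eigenvalue of each factor is $\exp(-(1+o(1))\,i\log i)$ [17]. The number of products exceeding $e^{-X}$ is therefore $X^{2+o(1)}$, so $\log(1/\lambda_l)=l^{1/2+o(1)}$.

Theorem 3.8(a) applies with $a=1/2$ and $k_n=\log n/\log\log n$. As $\epsilon\to0$, it gives

$$
\frac{1+o(1)}{\log(1/\beta_-)}\le\frac{\log n(\epsilon)}{\log(1/\epsilon)\,\log\log(1/\epsilon)}\le\frac{1+o(1)}{\log(1/\beta_+)}.
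$$

The coefficient can be approximated to accuracy $\epsilon$ in $L^2(D\times\Gamma)$ with $(\log(1/\epsilon))^{2+o(1)}$ terms, but the solution requires a rank larger than every power of $1/\epsilon$. This holds for every $0<\sigma<1/\sqrt3$, including the value $\sigma=0.01$ used in [9].

## 5. Conclusions

We studied the accuracy that a low-rank solver for the stochastic diffusion problem can guarantee from the size of the random fluctuations and the KL eigenvalues. For the affine coefficients (2.2), an algebraic rate in the energy norm is guaranteed exactly when the eigenvalues decay at least geometrically. Neither benchmark spectrum in [9] has this property.

For stretched exponential decay, we found the leading constant in the logarithm of the worst-case error exactly for variables $\pm1$. For other laws, and for algebraic decay, the upper and lower constants agree in the limit of small variance. Their exact values at a fixed variance remain open.

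These results do not contradict the small ranks computed in [9]. They show that a rank bound for those problems that is polynomial in the inverse accuracy and uniform in the discretization must use properties of the eigenfunctions.
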